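# Sharp Rates for Locally Analytic Stopping Time Densities of Self-Similar Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a known self-similar process and $T$ an independent random time with unknown density $f$. We estimate $f(x)$ from $n$ iid copies of $Y_T$. For a Bessel process of dimension $d$, Schulmann (2021) obtains the rate $n^{-\beta/(\pi+2\beta)}$ when $f$ is holomorphic and decays in a whole sector of half-angle $\beta$. We replace the sector by a simply connected symmetric neighbourhood of $x$, however small. The minimax rate is then exactly $(n\log^{d+b-2}n)^{-\theta/2}$, where $\theta$ is a harmonic measure and $b$ is the tail exponent of $f$. For sectors this is faster than the known rate. For a class containing the Gamma and inverse Gaussian densities, where the sector condition gives at best $n^{-1/4}$, we find the minimax rate $n^{-1/2+(1+o(1))/\log\log n}$.

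**AMS Numbers:** 62G07, 62G20, 60G18, 30C85.

**Keywords:** stopping times, multiplicative deconvolution, Mellin transform, harmonic measure, Bessel process.

## 1 Introduction

Belomestny and Schoenmakers (2015, 2016) asked how well the density $f$ of a random time $T$ can be recovered from copies of an independent Brownian motion stopped at $T$. They answered with a truncated Mellin inversion, which Schulmann (2021) carried over to self-similar processes. Schulmann's main result, Theorem 8, concerns a Bessel process of dimension $d$. It assumes that $f$ is holomorphic in the sector $|\arg z|\le\beta$, of order $|z|^{-a}$ at zero and of order $|z|^{-b}$ at infinity. The pointwise root mean squared error is then $O(n^{-\beta/(\pi+2\beta)})$.

General multiplicative errors are treated by Belomestny and Goldenshluger (2020) over local Hölder classes, where noise of the present kind leads to logarithmic rates. Brenner Miguel, Comte and Johannes (2023) prove oracle inequalities for the truncated inversion. For additive supersmooth deconvolution see Butucea and Tsybakov (2008). In these works a polynomial rate under such noise rests on exponential decay of a transform of $f$. This is a global property, and one singularity far from $x$ destroys it.

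Here we show that analyticity near $x$ is enough, and we determine the resulting minimax rate. For Bessel processes and $a<1<b$ it is

$$\big(n\log^{d+b-2}n\big)^{-\theta/2},$$

where $\theta\in(0,1)$ is a harmonic measure determined by the domain of analyticity. This gives polynomial rates for uniform, Pareto and bounded Beta densities. For a sector one has $\theta/2=\beta/(\pi+2\beta)$, so Schulmann's rate is improved by a logarithmic factor, and this factor is best possible. By letting the domain grow with $n$ we reach the rate $n^{-1/2+o(1)}$ for Gamma, inverse Gaussian and Weibull densities. We also identify the leading term of the $o(1)$ over a nonparametric class containing them. We do not determine the constant in the first rate, and we do not study adaptation to an unknown domain.

Our estimator recovers a Cauchy integral of $f$ on a line where the noise causes no exponential loss, and then continues it analytically. The continuation uses the classical formula of Carleman (1926) and Goluzin and Krylov (1933). The role of harmonic measure in deterministic continuation problems is well known; see Trefethen (2020) and Grabovsky and Hovsepyan (2021). Our lower bounds follow the two-hypothesis scheme of Belomestny and Schoenmakers (2016), with a conformal map in place of their linear phase.

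Section 2 introduces the density classes and the complex-analytic tools. The estimator is defined in Section 3, and its bias and variance are bounded in Section 4. Section 5 contains the main theorem, for Bessel processes, and Section 6 covers further processes. The lower bounds are stated in Section 7 and proved in Section 8. Results of Schulmann (2021) are numbered as in the arXiv version.

## 2 Mellin Transform and Harmonic Measure

We write $\lesssim$ for an inequality up to a constant factor and $\asymp$ for the two-sided version. The Mellin transform of a density $f$ on $(0,\infty)$ is

$$\mathcal M[f](s)=\int_0^\infty f(x)x^{s-1}dx=\int_{\mathbb R}\tilde f(u)e^{su}du,\qquad \tilde f(u):=f(e^u).$$

We describe analyticity in the logarithmic variable. Throughout, $u_0:=\log x$.

**Definition 1.** A simply connected domain $D\subset\mathbb C$ is *admissible* if it is symmetric about $\mathbb R$ and its height $B:=\sup_{w\in D}|\operatorname{Im}w|$ is finite. Let $a<b$ and $L,r>0$.

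(i) A density $f$ belongs to $\mathcal C(D,a,b,L)$ if $\tilde f$ extends to a function on $\mathbb R\cup D$ that is holomorphic in $D$ and satisfies

$$|\tilde f(w)|\le L\min\{e^{-a\operatorname{Re}w},e^{-b\operatorname{Re}w}\},\qquad w\in\mathbb R\cup D.\tag{1}$$

(ii) A density $f$ belongs to $\mathcal E(r,a,b,L)$ if the bound in (1) holds for real $w$ and $\tilde f$ extends to an entire function with $|\tilde f(w)|\le\exp(Le^{r|w|})$.

In (i) no smoothness is required on $\mathbb R\setminus D$. The strip $\Sigma_\beta:=\{|\operatorname{Im}w|<\beta\}$ corresponds to a sector. Every density in Schulmann's class $\mathcal C(\beta,a,b)$ lies in $\mathcal C(\Sigma_\beta,a,b,L)$ for some $L$.

Fix $\kappa>0$, which will be determined by the process. For an admissible $D\ni u_0$ put

$$\ell:=\mathbb R+i\kappa,\qquad \Omega:=\{0<\operatorname{Im}w<\kappa\}\cup\{w\in D:\operatorname{Im}w\le0\}.$$

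Let $\Omega^*$ be the union of $\Omega$, $\ell$ and the mirror image of $\Omega$ in $\ell$.

**Lemma 2.** *There is a conformal map $\Phi$ of $\Omega^*$ onto $\{0<\operatorname{Im}\zeta<2\}$ that takes $\Omega$ onto $\{0<\operatorname{Im}\zeta<1\}$, $\ell$ onto $\mathbb R+i$, and $u_0$ to a point $i\theta$ with $0<\theta<1$. It satisfies*

$$|\operatorname{Im}\Phi(w)-1|\ge\frac{|\operatorname{Im}w-\kappa|}{\kappa+B},\qquad w\in\Omega^*,\tag{2}$$

*and the real function $\tau(t):=\Phi(t+i\kappa)-i$ satisfies*

$$\tau'\ge\frac1{\kappa+B},\qquad|\tau^{(j)}|\le\frac{2\,j!}{\kappa^{j}}\quad(j\ge1).\tag{3}$$

*Proof.* The map $u+iy\mapsto u-i|y|$ is continuous on the Riemann sphere. Applying it to $D$ and to the complement of $D$ shows that $D\cap\{\operatorname{Im}w\le0\}$ and $(\{\operatorname{Im}w\le0\}\setminus D)\cup\{\infty\}$ are connected. Hence the open set $\Omega^*$ is connected and has connected complement in the sphere, so it is simply connected.

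Take the Riemann map with $\Phi(i\kappa)=i$ and $\Phi'(i\kappa)>0$. By uniqueness it turns reflection in $\ell$ into reflection in $\mathbb R+i$. It therefore maps $\ell$ and $\Omega$ as claimed. Adding a real constant makes $\Phi(u_0)$ purely imaginary.

The function $\operatorname{Im}\Phi^{-1}$ is bounded and harmonic on $\{\epsilon\le\operatorname{Im}\zeta\le1\}$. It equals $\kappa$ on the upper edge and is at least $-B$ on the lower edge. The maximum principle for a strip and $\epsilon\to0$ give

$$\operatorname{Im}\Phi^{-1}(\zeta)\ge\kappa-(\kappa+B)(1-\operatorname{Im}\zeta).$$

This is (2) on $\Omega$, and the rest of (2) follows by symmetry. Since $\tau'=\partial_y\operatorname{Im}\Phi$ on $\ell$, the lower bound in (3) follows from (2). Finally, $|\operatorname{Im}\Phi-1|<1$ on each disc of radius $\kappa$ centred on $\ell$. So the $j$th Taylor coefficient of $\Phi$ at the centre has modulus at most $2\kappa^{-j}$. ∎

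By conformal invariance, $\theta$ is the *harmonic measure of $\ell$ in $\Omega$ seen from $u_0$*. Equivalently, it is the probability that a planar Brownian motion started at $u_0$ leaves $\Omega$ through $\ell$.

In the strip $\{0<\operatorname{Im}\zeta<1\}$, harmonic measure seen from $i\theta$ has on the upper edge the density

$$P(s)=\frac{\sin\pi\theta}{2(\cosh\pi s+\cos\pi\theta)},\qquad\text{with}\quad\int_{\mathbb R} e^{i\xi s}P(s)ds=\frac{\sinh\theta\xi}{\sinh\xi}.$$

Put $\varrho(t):=P(\tau(t))\tau'(t)$. By (2) we have $1-\theta\ge\kappa/(\kappa+B)$. Together with (3) and $P\le\frac12\tan\frac{\pi\theta}2$, this gives

$$\int_{\mathbb R}\varrho=\theta,\qquad0<\varrho\le\frac{\kappa+B}{\kappa^2},\qquad|\varrho^{(j)}|\le C(j,\kappa,B)\,e^{-\pi|\tau|}\quad(j\geq 0).\tag{4}$$

In particular $\varrho$ is a Schwartz function, and $\|\varrho^{(j)}\|_{L^1}$ is bounded in terms of $j,\kappa,B$.

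**Example 3.** (i) For $D=\Sigma_\beta$ we have $\Phi(w)=(w-u_0+i\beta)/(\beta+\kappa)$ and $\theta=\beta/(\beta+\kappa)$.

(ii) Let $D=\{|w-u_0|<R\}$ with $R>\kappa$. Then $\Omega^*$ contains the disc of radius $R$ about $u_0+i\kappa$. By the Schwarz lemma for harmonic functions, a real harmonic $U$ on the unit disc with $|U|<1$ and $U(0)=0$ satisfies $|U(z)|\le\frac4\pi\arctan|z|$. Applied to $\operatorname{Im}\Phi-1$, this yields $1-\theta\le4\kappa/(\pi R)$.

The next lemma is a version of the Carleman–Goluzin–Krylov formula. Inside $\Omega$ it needs a bound on the real part only, and it needs no regularity of $\partial D$.

**Lemma 4.** *Let $S$ be holomorphic on $\Omega\cup\{\operatorname{Im}w>0\}$, with $|\operatorname{Re}S|\le K_0$ on $\Omega$ and $|S|\le K_1$ on $\ell$. Then for all $N\ge0$,*

$$\Big|S(u_0)-e^{N(1-\theta)}\int_{\mathbb R}S(t+i\kappa)e^{-iN\tau(t)}\varrho(t)dt\Big|\le\big(K_1+3K_0\theta^{-1/2}\big)e^{-N\theta}.$$

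*Proof.* Let $\psi$ map the unit disc conformally onto $\{0<\operatorname{Im}\zeta<1\}$ with $\psi(0)=i\theta$. Equip the circle with normalized arc length. The arc $\mathcal A$ corresponding to $\mathbb R+i$ has measure $\theta$.

Put $F:=S\circ\Phi^{-1}\circ\psi$. Parseval's identity for $\operatorname{Re}F$ shows that $F$ lies in the Hardy space $H^2$, with $\|F-F(0)\|_2\le\sqrt2K_0$. Since $|F|\le K_1$ on $\mathcal A$, we get $\sqrt\theta\,|F(0)|\le\sqrt\theta K_1+\sqrt2K_0$. Hence $\|F\|_2\le K_1+3K_0\theta^{-1/2}$.

The function $M:=\exp(-iN(\psi-i\theta))$ is bounded and $M(0)=1$. So $S(u_0)$ is the integral of $FM$ over the circle. The integral over $\mathcal A$ is the term subtracted in the claim. Off $\mathcal A$ we have $|M|=e^{-N\theta}$ almost everywhere, so the remainder is at most $e^{-N\theta}\|F\|_2$. ∎

## 3 Construction of the Estimator

Let $Y$ be a càdlàg self-similar process of index $H>0$ with $Y_1\ne0$ almost surely. Let $T$ be independent of $Y$ with density $f$, and let $X_1,\dots,X_n$ be iid copies of $Y_T$. Put

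$$V_k:=|X_k|^{1/H},\qquad\eta:=|Y_1|^{1/H},\qquad m(s):=\operatorname E[\eta^{s-1}].$$

By self-similarity $V_k$ has the law of $T\eta$. Thus $\mathcal M_n(s):=\frac1n\sum_{k=1}^nV_k^{s-1}$ has expectation $\mathcal M[f](s)\,m(s)$. We make the following assumption, which is verified for our examples in Sections 5 and 6.

**(A)** There are $\kappa>0$, an open interval $I\ni1$ and a nondecreasing function $\nu:I\to\mathbb R$ such that, for each $\gamma\in I$, $m(\gamma)<\infty$ and

$$|m(\gamma+iv)|\asymp(1+|v|)^{\nu(\gamma)}e^{-\kappa|v|},\qquad v\in\mathbb R.$$

From now on Section 2 is used with this $\kappa$. Let $f\in\mathcal C(D,a,b,L)$, $u_0\in D$ and $\gamma\in I\cap(a,b)$. Define

$$h(w):=e^{\gamma w}\tilde f(w),\qquad S_0(w):=\frac1{2\pi i}\int_{\mathbb R}\frac{h(t)}{t-w}dt\quad(w\notin\mathbb R).$$

For $\operatorname{Im}w>0$ we have $\frac1{i(t-w)}=\int_0^\infty e^{iv(w-t)}dv$, and therefore

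$$S_0(w)=\frac1{2\pi}\int_0^\infty\mathcal M[f](\gamma-iv)e^{ivw}dv.\tag{5}$$

On $\ell$ the factor $|e^{ivw}|=e^{-\kappa v}$ cancels the exponential growth of $1/m$. We therefore replace $\mathcal M[f]$ by $\mathcal M_n/m$ on $\ell$ and return to $u_0$ by Lemma 4. For $N\ge1$ put

$$A_N(v):=\int_{\mathbb R}e^{i(vt-N\tau(t))}\varrho(t)dt,\qquad W_N(v):=e^{N(1-\theta)-\kappa v}A_N(v).$$

Our estimator is

$$\hat f_n(x):=\frac{x^{-\gamma}}\pi\operatorname{Re}\int_0^\infty\frac{\mathcal M_n(\gamma-iv)}{m(\gamma-iv)}\,W_N(v)\,dv.\tag{6}$$

The integral converges absolutely because $A_N$ is a Schwartz function.

For $D=\Sigma_\beta$ and $N=(\beta+\kappa)g$, the Fourier transform of $P$ gives the explicit form

$$\hat f_n(x)=\frac1{2\pi}\int_{\mathbb R}\frac{\mathcal M_n(\gamma+iv)}{m(\gamma+iv)}\,x^{-\gamma-iv}\,\frac{1-e^{2\beta(|v|-g)}}{1-e^{2(\beta+\kappa)(|v|-g)}}\,dv.\tag{7}$$

This is Schulmann's estimator with the indicator of $[-g,g]$ replaced by a soft cut-off.

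## 4 Convergence Analysis

In this section (A) holds and $D$ is admissible with $u_0\in D$. We begin with the bias.

**Theorem 5.** *Let $f\in\mathcal C(D,a,b,L)$ and $\gamma\in I\cap(a,b)$. Then*

$$x^\gamma\,\big|\operatorname E[\hat f_n(x)]-f(x)\big|\le CL\,\theta^{-1/2}e^{-N\theta},$$

*where $C$ depends only on $\kappa,a,b,\gamma$.*

*Proof.* By (1), $|h|\le L$ on $\mathbb R\cup D$, and $\|h\|_{L^1(\mathbb R)}\le L/(\gamma-a)+L/(b-\gamma)$. Define $S:=S_0$ in the upper half-plane and $S:=S_0+h$ on $D\cap\{\operatorname{Im}w<0\}$.

Near a point of $D\cap\mathbb R$, deform the path of integration in $S_0$ into a small lower semicircle. The resulting integral is holomorphic near that point. By the residue theorem it agrees with $S$ on both sides of the real axis. Hence $S$ extends holomorphically to $\Omega\cup\{\operatorname{Im}w>0\}$.

Since $h$ is real on $\mathbb R$,

$$\operatorname{Re}S_0(u+iy)=\frac1{2\pi}\int_{\mathbb R}\frac{y\,h(t)}{(t-u)^2+y^2}dt.$$

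It follows that $|\operatorname{Re}S_0|\le L/2$, and so $|\operatorname{Re}S|\le3L/2$. Letting $y\downarrow0$ gives $2\operatorname{Re}S(u_0)=h(u_0)=x^\gamma f(x)$. On $\ell$ we have $|S|\le\|h\|_{L^1}/(2\pi\kappa)$.

Fubini's theorem and (5) give

$$x^\gamma\operatorname E[\hat f_n(x)]=\frac1\pi\operatorname{Re}\int_0^\infty\mathcal M[f](\gamma-iv)W_N(v)dv=2\operatorname{Re}\Big[e^{N(1-\theta)}\int_{\mathbb R}S(t+i\kappa)e^{-iN\tau(t)}\varrho(t)dt\Big].$$

The claim now follows from Lemma 4. ∎

The variance bound starts with a Plancherel argument, as in Proposition 2.4 of Brenner Miguel, Comte and Johannes (2023).

**Theorem 6.** *In the setting of Theorem 5 suppose also that $2\gamma-1\in I\cap[a,b]$. Then*

$$x^{2\gamma}\operatorname{Var}[\hat f_n(x)]\le CL\,n^{-1}N^{-2\nu(\gamma)}e^{2N(1-\theta)},$$

*where $C$ depends only on $\gamma$, $B$ and the law of $\eta$. If $\nu(\gamma)\ge0$, the left side is also at most $C'L(1+B)\,n^{-1}e^{2N(1-\theta)}$, where $C'$ depends only on $\gamma$ and the law of $\eta$.*

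*Proof.* The density $\varphi(u)=e^u\tilde f(u)$ of $\log T$ is at most $Le^{(2-2\gamma)u}$. So the density $p(z)=\operatorname E[\varphi(z-\log\eta)]$ of $\log V_1$ satisfies $e^{(2\gamma-2)z}p(z)\le L\,m(2\gamma-1)$. Plancherel's theorem and (A) yield

$$\begin{aligned}x^{2\gamma}\operatorname{Var}[\hat f_n(x)]&\le\frac1{\pi^2n}\int_{\mathbb R}\Big|\int_0^\infty\frac{e^{-ivz}W_N(v)}{m(\gamma-iv)}dv\Big|^2e^{(2\gamma-2)z}p(z)dz\\&\lesssim\frac Ln\,e^{2N(1-\theta)}\int_{\mathbb R}(1+|v|)^{-2\nu(\gamma)}|A_N(v)|^2dv,\end{aligned}$$

with a constant depending only on $\gamma$ and the law of $\eta$. By (4) and Lemma 14 in the Appendix, the last integral is $O(N^{-2\nu(\gamma)})$. If $\nu(\gamma)\ge0$, it is also at most $2\pi\int\varrho^2\le2\pi(\kappa+B)/\kappa^2$. ∎

**Corollary 7.** *Let $a<1<b$ with $b\in I$, and put $\mu:=2\nu\big(\frac{b+1}2\big)$.*

*(i) With $\gamma=\frac{b+1}2$ and $N=\frac12\log(n\log^\mu n)$,*

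$$\sup_{f\in\mathcal C(D,a,b,L)}\sqrt{\operatorname E|\hat f_n(x)-f(x)|^2}\lesssim(n\log^\mu n)^{-\theta/2}.$$

*(ii) Suppose $\nu(1)\ge0$. Take $\gamma=1$, $N=\frac12\log n$, and for $D$ the disc about $u_0$ of radius $R=r^{-1}\log(N/\log^2N)$. Then*

$$\sup_{f\in\mathcal E(r,a,b,L)}\sqrt{\operatorname E|\hat f_n(x)-f(x)|^2}\le n^{-\frac12+\frac{2\kappa r/\pi+o(1)}{\log\log n}}.$$

*Proof.* (i) Here $n^{-1}N^{-\mu}e^{2N}\asymp1$. By Theorems 5 and 6, the squared bias and the variance are both $O(e^{-2N\theta})$.

(ii) For any radii $R\to\infty$ we have $\mathcal E(r,a,b,L)\subset\mathcal C(D,a,b,L_R)$ with $\log L_R=O(e^{rR})$. Theorem 5, the second bound of Theorem 6 and Example 3(ii) give

$$\sqrt{\operatorname E|\hat f_n(x)-f(x)|^2}\le n^{-1/2}\exp\Big(\frac{4\kappa N}{\pi R}+O(e^{rR})\Big).\tag{8}$$

For the stated radius, $e^{rR}=o(N/R)$ and $N/R=(r+o(1))\log n/(2\log\log n)$. ∎

By (8), the choice $R=\sqrt{\log\log n}$ gives a single estimator with rate $n^{-1/2+o(1)}$ on all the classes in (ii). It uses none of $r,a,b,L$.

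## 5 Application to Bessel Processes

Let $Y$ be a Bessel process of dimension $d\ge1$ started at $0$. Then $H=1/2$ and $\eta$ is chi-squared with $d$ degrees of freedom, so

$$m(s)=2^{s-1}\,\frac{\Gamma(s-1+d/2)}{\Gamma(d/2)}.$$

Stirling's formula gives $|\Gamma(\alpha+iv)|\asymp(1+|v|)^{\alpha-1/2}e^{-\pi|v|/2}$ for $\alpha>0$. Hence (A) holds with

$$\kappa=\frac\pi2,\qquad I=\Big(1-\frac d2,\infty\Big),\qquad\nu(\gamma)=\gamma+\frac{d-3}2.$$

For a class $\mathcal F$ of densities let

$$\mathcal R_n(x,\mathcal F):=\inf_{\hat f}\sup_{f\in\mathcal F}\sqrt{\operatorname E|\hat f-f(x)|^2},$$

where $\hat f$ runs through all measurable functions of $|X_1|,\dots,|X_n|$. Let $L_*$ be the infimum of those $L$ for which $\mathcal C(D,a,b,L)$ is nonempty. It is finite by (9) below. The following is our main result.

**Theorem 8.** *Let $a<1<b$ and $x>0$.*

*(i) Let $D$ be admissible with $\log x\in D$, and let $\theta$ be the harmonic measure from Section 2 with $\kappa=\pi/2$. For every $L>L_*$,*

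$$\mathcal R_n\big(x,\mathcal C(D,a,b,L)\big)\asymp\big(n\log^{d+b-2}n\big)^{-\theta/2},\qquad n\to\infty.$$

*(ii) For every $r>0$ and every sufficiently large $L$,*

$$\mathcal R_n\big(x,\mathcal E(r,a,b,L)\big)=n^{-\frac12+\frac{r+o(1)}{\log\log n}},\qquad n\to\infty.$$

*Both rates are attained by the estimator (6).*

*Proof.* We have $\mu=d+b-2$, $\nu(1)=(d-1)/2\ge0$ and $2\kappa/\pi=1$. So the upper bounds are those of Corollary 7. The density of $\eta$ is of order $y^{d/2-1}$ on $(0,1]$. Thus condition (B) of Section 7 holds with $\gamma_0=1-d/4$, and Theorem 12 gives the lower bounds. ∎

For sectors the upper bound is uniform in $x$.

**Corollary 9.** *Let $\beta>0$ and $\gamma\in(a,b)$, with $2\gamma-1\in[a,b]$ and $\gamma>(4-d)/4$. The estimator (7) with $g=\log(n\log^{2\gamma+d-3}n)/(\pi+2\beta)$ satisfies*

$$\sup_{f\in\mathcal C(\Sigma_\beta,a,b,L)}\ \sup_{x>0}\ x^\gamma\sqrt{\operatorname E|\hat f_n(x)-f(x)|^2}\lesssim\big(n\log^{2\gamma+d-3}n\big)^{-\frac\beta{\pi+2\beta}}.$$

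*If $a<1<b$ and $L>L_*$, the choice $\gamma=(b+1)/2$ gives the minimax rate at every $x>0$.*

*Proof.* The condition $\gamma>(4-d)/4$ says that $2\gamma-1\in I$, and it implies $\gamma\in I$. Neither $B=\beta$ nor $\theta=2\beta/(\pi+2\beta)$ depends on $x$. Theorems 5 and 6 give the bound, and Theorem 8(i) gives its optimality. ∎

Schulmann's Theorem 8 is this bound without the logarithm, for $2\gamma-1\in(a,b)$. Our exponent $2\gamma+d-3$ is always positive if $d\ge2$. For $d<2$ it can be negative, but then the gamma function estimate used in the earlier proof (Corollary 21(ii) there) does not apply. At $\gamma=(b+1)/2$ with $b>1$, the exponent is positive for all $d\ge1$. A power of the cut-off already appears in the variance formulas of the earlier papers. What Corollary 9 adds is the endpoint $2\gamma-1=b$ and the matching lower bound.

**Example 10.** (i) Gamma and inverse Gaussian densities lie in $\mathcal E(1,a,b,L)$ for suitable $a<1<b$ and $L$. They grow exponentially in sectors of half-angle $\beta>\pi/2$, so the sector condition gives at best $n^{-1/4}$. Theorem 8(ii) gives $n^{-1/2+(1+o(1))/\log\log n}$. Likewise a Weibull density of shape $k$ lies in some $\mathcal E(k,a,b,L)$, and $n^{-1/(2k+2)}$ improves to $n^{-1/2+(k+o(1))/\log\log n}$.

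(ii) Suppose $f$ satisfies the bound (1) on the real line and is real analytic at $x$. After enlarging $L$, Theorem 8(i) applies with a small disc $D$, and the rate is polynomial. This covers Pareto and bounded Beta densities at interior points of their support, although their Mellin transforms decay only polynomially.

(iii) For the uniform density on $(0,1)$ and $x<1$, take $D=\{|w|<R\}\setminus[0,R)$. As $R\to\infty$, $\Omega$ increases to $\{\operatorname{Im}w<\pi/2\}\setminus[0,\infty)$. This is the image of $\{0<\operatorname{Im}\zeta<1\}$ under the classical slit map $\zeta\mapsto\frac12(\pi\zeta+e^{-\pi\zeta}-1)$. Hence $\theta$ increases to the solution $\vartheta\in(0,1)$ of

$$x^2=\frac{\sin\pi\vartheta}{\pi\vartheta}\,e^{\pi\vartheta\cot\pi\vartheta-1}.$$

At $x=\sqrt{2/(\pi e)}\approx0.48$, for instance, $\vartheta=1/2$, and every rate $n^{-1/4+\epsilon}$ is attained.

## 6 Further Self-Similar Processes

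We consider three more families:

- $Y_1$ standard normal, as for fractional Brownian motion;
- $Y_1$ Gamma distributed with shape $\sigma$, as for squared Bessel processes;
- symmetric $\alpha$-stable Lévy processes with $1\le\alpha<2$, where $H=1/\alpha$.

With $z=(s-1)/H$, the function $m(s)$ equals, up to a factor $c_1c_2^z$ with $c_1,c_2>0$,

$$\Gamma\Big(\frac{1+z}2\Big),\qquad\Gamma(\sigma+z),\qquad\frac{\Gamma(\frac{1+z}2)\,\Gamma(1-\frac z\alpha)}{\Gamma(1-\frac z2)},$$

respectively. For the last formula see Sato (1999, Section 25). Stirling's formula shows that (A) holds with the following values.

| $Y_1$ | $I$ | $\kappa$ | $\nu(\gamma)$ | $\mu$ |
|---|---|---|---|---|
| normal | $(1-H,\infty)$ | $\frac\pi{4H}$ | $\frac{\gamma-1}{2H}$ | $\frac{b-1}{2H}$ |
| Gamma | $(1-\sigma H,\infty)$ | $\frac\pi{2H}$ | $\sigma-\frac12+\frac{\gamma-1}H$ | $2\sigma-1+\frac{b-1}H$ |
| stable | $(1-\frac1\alpha,2)$ | $\frac\pi2$ | $(\alpha-1)(\gamma-1)$ | $(\alpha-1)(b-1)$ |

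**Theorem 11.** *Let $a<1<b$ with $b\in I$. For these processes Theorem 8 holds with the rates*

$$(n\log^\mu n)^{-\theta/2}\qquad\text{and}\qquad n^{-\frac12+\frac{2\kappa r/\pi+o(1)}{\log\log n}},$$

*where $\theta$ is computed with the tabulated $\kappa$. For the second rate in the Gamma case we assume $\sigma\ge1/2$.*

*Proof.* Corollary 7 gives the upper bounds. Write the left endpoint of $I$ as $1-k$. In each case the density of $\eta$ is of order $y^{k-1}$ on $(0,1]$. So (B) below holds with $\gamma_0=1-k/2$, and Theorem 12 applies. ∎

In the symmetric cases the signs of the $X_k$ are fair coin tosses independent of the $|X_k|$. Observing them does not change the minimax risk.

## 7 Optimality

The lower bounds need one more assumption.

**(B)** For some $\gamma_0\in I$ with $\gamma_0<1$, the variable $\eta$ has a density that is $\gtrsim y^{1-2\gamma_0}$ on $(0,1]$.

**Theorem 12.** *Assume (A) and (B). Let $x>0$, $a<1<b$, $b\in I$ and $\mu=2\nu(\frac{b+1}2)$.*

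*(i) If $D$ is admissible, $\log x\in D$ and $L>L_*$, then*

$$\mathcal R_n(x,\mathcal C(D,a,b,L))\gtrsim(n\log^\mu n)^{-\theta/2}.$$

*(ii) If $r>0$ and $L$ is sufficiently large, then*

$$\mathcal R_n(x,\mathcal E(r,a,b,L))\ge n^{-\frac12+\frac{2\kappa r/\pi+o(1)}{\log\log n}}.$$

The proof is given in Section 8.

Theorem 14 of Schulmann (2021) presents $n^{-\beta/(\pi+2\beta)}$ as the minimax rate for Bessel processes. The class in that theorem carries no uniform constant, so there is no formal contradiction with our results. But Corollary 9 shows that this rate is not minimax on any class $\mathcal C(\Sigma_\beta,a,b,L)$ with $a<1<b$. The $\chi^2$ bound in the proof given there contains a factor $M^{\pi/\beta+d-2}$, which the choice $M=\log n/(\pi+2\beta)$ does not absorb.

## 8 Proofs

### 8.1 Reduction to two hypotheses

We identify $f$ with the density $\varphi(u)=e^u\tilde f(u)$ of $\log T$. Then (1) reads $|\varphi(w)|\le L\Lambda(\operatorname{Re}w)$, where

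$$\Lambda(u):=\min\{e^{(1-a)u},e^{(1-b)u}\}.$$

Let $\varphi_*(w):=c\int_{\mathbb R}\Lambda(s)e^{-(w-s)^2/2}ds$, with $c$ chosen so that $\varphi_*$ is a density on $\mathbb R$. This function is entire. Since $\log\Lambda$ is Lipschitz,

$$\varphi_*(u)\asymp\Lambda(u),\qquad|\varphi_*(u+iy)|\le e^{y^2/2}\varphi_*(u).\tag{9}$$

Put $G(w):=e^{-(w-u_0)^2}$ and $\gamma_1:=(b+1)/2$. For $\gamma\in\{\gamma_0,\gamma_1\}$ define

$$J_\gamma(F):=\int_{\mathbb R}(1+|v|)^{2\nu(\gamma)}\Big|\int_{\mathbb R}F(t+i\kappa)e^{(\gamma-1-iv)t}dt\Big|^2dv.$$

Fix an integer $k\ge\max\{\nu(\gamma_1),0\}$. By Plancherel's theorem,

$$J_\gamma(F)\lesssim\sum_{j=0}^k\int_{\mathbb R}\big|\partial_t^j\big(e^{(\gamma-1)t}F(t+i\kappa)\big)\big|^2dt.\tag{10}$$

**Lemma 13.** *Let $\varphi_0\gtrsim\Lambda$ be a density on $\mathbb R$. Let $F_n$ be holomorphic in the upper half-plane and satisfy, uniformly in $n$,*

$$|F_n|\lesssim|G|\ \text{ on }\{0<\operatorname{Im}w\le\kappa\},\qquad J_{\gamma_0}(F_n)+J_{\gamma_1}(F_n)\lesssim\frac1n.$$

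*For real $u$ put $F_n(u):=\lim_{y\downarrow0}F_n(u+iy)$ where this limit exists, and $F_n(u):=0$ elsewhere. On $\mathbb R$ define*

$$\Delta_n:=\operatorname{Re}F_n,\qquad c_n:=\int_{\mathbb R}\Delta_n,\qquad\varphi_n:=(1-\delta c_n)\varphi_0+\delta\Delta_n.$$

*Then $|c_n|\lesssim n^{-1/2}$, and for each sufficiently small fixed $\delta>0$ the function $\varphi_n$ is a density for large $n$. If moreover $\varphi_0,\varphi_n\in\mathcal F$ for large $n$ and $\sqrt n\,\Delta_n(u_0)\to\infty$, then $\mathcal R_n(x,\mathcal F)\gtrsim\Delta_n(u_0)$.*

*Proof.* Write $\mathcal KF(z):=\operatorname E[F(z-\log\eta)]$. Then $p_0:=\mathcal K\varphi_0$ is the density of $\log V_1$ under $\varphi_0$. Since $\log\Lambda$ is Lipschitz, $p_0\gtrsim\Lambda$. By (B), the density of $\log\eta$ is $\gtrsim e^{(2-2\gamma_0)s}$ for $s\le0$. So for $z\le0$,

$$p_0(z)\gtrsim\int_0^1\varphi_0(u)e^{(2-2\gamma_0)(z-u)}du\gtrsim e^{(2-2\gamma_0)z}.$$

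Together these bounds give

$$\frac1{p_0(z)}\lesssim e^{(2\gamma_0-2)z}+e^{(2\gamma_1-2)z},\qquad z\in\mathbb R.\tag{11}$$

The boundary values of $F_n$ exist almost everywhere by Fatou's theorem. Cauchy's theorem and dominated convergence let us move the path of integration from $\mathbb R$ to $\ell$:

$$\Big|\int_{\mathbb R}F_n(u)e^{(\gamma-1-iv)u}du\Big|=e^{\kappa v}\Big|\int_{\mathbb R}F_n(t+i\kappa)e^{(\gamma-1-iv)t}dt\Big|.$$

The Fourier transform of $e^{(\gamma-1)z}\mathcal KF_n(z)$ is $m(\gamma-iv)$ times the integral on the left. By (A), $|m(\gamma-iv)|e^{\kappa v}\lesssim(1+|v|)^{\nu(\gamma)}$. Plancherel's theorem and (11) therefore yield

$$\int_{\mathbb R}\frac{(\mathcal K\Delta_n)^2}{p_0}\le\int_{\mathbb R}\frac{|\mathcal KF_n|^2}{p_0}\lesssim J_{\gamma_0}(F_n)+J_{\gamma_1}(F_n)\lesssim\frac1n.$$

As $c_n=\int\mathcal K\Delta_n$, the Cauchy–Schwarz inequality gives $c_n^2\lesssim1/n$. The function $\varphi_n$ integrates to one. It is nonnegative for small $\delta$ because $|\Delta_n|\lesssim G\lesssim\varphi_0$ on $\mathbb R$. Moreover,

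$$\chi^2(\mathcal K\varphi_n\,|\,p_0)=\delta^2\Big(\int_{\mathbb R}\frac{(\mathcal K\Delta_n)^2}{p_0}-c_n^2\Big)\lesssim\frac1n.$$

So the $\chi^2$-divergence of the two $n$-fold product laws is bounded by a constant $C$. By Theorem 2.2 of Tsybakov (2009), every test between them has error probability at least $e^{-C}/4$ under one of the hypotheses. Consequently

$$\mathcal R_n(x,\mathcal F)\gtrsim|\varphi_n(u_0)-\varphi_0(u_0)|\ge\delta\big(\Delta_n(u_0)-O(n^{-1/2})\big).\qquad∎$$

### 8.2 Proof of Theorem 12(i)

Choose $L'\in(L_*,L)$ and a member of $\mathcal C(D,a,b,L')$, and mix it with $\varphi_*$, giving $\varphi_*$ a small weight. By (9) we obtain a density $\varphi_0\gtrsim\Lambda$ that lies in $\mathcal C(D,a,b,L'')$ for some $L''<L$.

Let $N=\frac12\log(n\log^\mu n)$ and $\Psi:=Ge^{iN\Phi}$ on $\Omega^*$. Then $|\Psi|\le|G|$ and $\Psi(u_0)=e^{-N\theta}$. Since $\Omega^*$ need not contain $D$, we first correct $\Psi$ by the classical splitting of a Cauchy integral. Put $y_1=5\kappa/4$, $y_2=7\kappa/4$ and

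$$Q_j(w):=\frac1{2\pi i}\int_{\mathbb R+iy_j}\frac{\Psi(\zeta)}{\zeta-w}d\zeta,\qquad j=1,2.$$

By (2), $|\Psi|\le e^{-N(1+\epsilon)}|G|$ on both lines, where $\epsilon=\kappa/(4\kappa+4B)$. Hence

$$|Q_1|\lesssim e^{-N(1+\epsilon)}\ \text{ on }\{\operatorname{Im}w\ge\tfrac{3\kappa}2\},\qquad|Q_2|\lesssim e^{-N(1+\epsilon)}\ \text{ on }\{\operatorname{Im}w\le\tfrac{3\kappa}2\}.\tag{12}$$

Between the two lines Cauchy's formula gives $\Psi=Q_1-Q_2$. Thus

$$F_n:=\begin{cases}G\,(\Psi+Q_2)&\text{on }\Omega^*\cap\{\operatorname{Im}w<y_2\},\\G\,Q_1&\text{on }\{\operatorname{Im}w>y_1\}\end{cases}$$

is well defined and holomorphic on $\Omega\cup\{\operatorname{Im}w>0\}$, which contains $D$. By (12), $|F_n|\lesssim|G|$ on this set, and

$$F_n(u_0)=e^{-N\theta}+O(e^{-N}).$$

Let $\gamma\in\{\gamma_0,\gamma_1\}$. On $\ell$ we have $(G\Psi)(t+i\kappa)=e^{-N}e^{iN\tau(t)}G(t+i\kappa)^2$. Apply Lemma 14 with $q$ the complex conjugate of $G(t+i\kappa)^2e^{(\gamma-1)t}$. Since $\nu$ is nondecreasing, this gives

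$$J_\gamma(G\Psi)\lesssim e^{-2N}N^{2\nu(\gamma)}\le e^{-2N}N^\mu\lesssim\frac1n.$$

By (12) and Cauchy's estimates, each derivative of $Q_2$ is $O(e^{-N(1+\epsilon)})$ on $\ell$. So (10) gives $J_\gamma(GQ_2)\lesssim e^{-2N(1+\epsilon)}\lesssim1/n$. The functions $F_n$ therefore satisfy the assumptions of Lemma 13.

Because $D$ is symmetric, $\Delta_n$ extends holomorphically to $D$ as $\frac12\big(F_n(w)+\overline{F_n(\bar w)}\big)$. Because $D$ has finite height, $|\Delta_n(w)|\lesssim\Lambda(\operatorname{Re}w)$ on $\mathbb R\cup D$. As $L''<L$, it follows that $\varphi_n\in\mathcal C(D,a,b,L)$ for small $\delta$ and large $n$.

Finally, $\Delta_n(u_0)\asymp(n\log^\mu n)^{-\theta/2}$, and $\sqrt n\,\Delta_n(u_0)\to\infty$ because $\theta<1$. Lemma 13 completes the proof. ∎

### 8.3 Proof of Theorem 12(ii)

Fix $\rho\in(0,1)$. On the closed unit disc, $\frac4\pi\operatorname{artanh}(\rho z)$ has imaginary part of modulus less than $1$. The same holds for a Taylor polynomial $p$ of this function of high degree. It then holds for

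$$Q(z):=p\big(\epsilon^{-1}\sin\epsilon z\big)$$

if $\epsilon>0$ is small. The entire function $Q$ is odd and real on $\mathbb R$, with $Q'(0)=4\rho/\pi$. Its derivatives are bounded on horizontal strips, and $|Q(z)|\le Ce^{\lambda|z|}$ for some $C,\lambda>0$.

Take $\varphi_0=\varphi_*$, $N=\frac12\log n$, $R=r^{-1}\log(N\log N)$ and $w_0=u_0+i\kappa$. With $k$ as in (10), put

$$F_n(w):=e^{-N}N^{-k}\,G(w)\exp\Big(iNQ\Big(\frac{w-w_0}R\Big)\Big).$$

On the strip $0\le\operatorname{Im}w\le\kappa$ we have $|\operatorname{Im}Q((w-w_0)/R)|\lesssim1/R$. So $|F_n|\le|G|$ there for large $n$. On $\ell$ the last factor of $F_n$ has modulus one, and its $j$th derivative is $O(N^j)$. Hence (10) gives $J_\gamma(F_n)\lesssim e^{-2N}=1/n$, and Lemma 13 applies.

Next we check the growth of $F_n$. Let $s=|w-w_0|$. If $s\le R$, then $|F_n(w)|\le|G(w)|$, because $|\operatorname{Im}Q|\le1$ on the unit disc. If $s>R$ and $n$ is large, then $\lambda/R\le r$ and

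$$N\Big|Q\Big(\frac{w-w_0}R\Big)\Big|\le CNe^{\lambda s/R}\le CNe^{\lambda-rR}e^{rs}=\frac{Ce^\lambda}{\log N}\,e^{rs}\le e^{r|w|}.$$

So for large $n$ we have $|F_n(w)|\le|G(w)|\exp(e^{r|w|})$ on $\mathbb C$ and $|F_n|\le G$ on $\mathbb R$. The entire extension $\frac12\big(F_n(w)+\overline{F_n(\bar w)}\big)$ of $\Delta_n$ obeys the same two bounds, and neither bound involves $\rho$. Take $\delta\le1$. By (9) there is then an $L_0$, independent of $\rho$, such that $\varphi_0$ and $\varphi_n$ lie in $\mathcal E(r,a,b,L_0)$ for large $n$.

Since $Q$ is odd and real on $\mathbb R$, the number $iQ(-i\kappa/R)$ is real and equals $(4\rho\kappa/\pi+o(1))/R$. Therefore

$$\Delta_n(u_0)=n^{-1/2}N^{-k}\exp\Big(\Big(\frac{4\rho\kappa}\pi+o(1)\Big)\frac NR\Big)=n^{-\frac12+\frac{2\rho\kappa r/\pi+o(1)}{\log\log n}}.$$

For $L\ge L_0$, Lemma 13 bounds the minimax risk from below by a multiple of this quantity. As $\rho<1$ was arbitrary, the claim follows. ∎

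## 9 Appendix

The following estimate is a standard application of the principle of non-stationary phase.

**Lemma 14.** *Let $\tau$ satisfy (3), let $q$ be a Schwartz function and let $\alpha\in\mathbb R$. Then for $N\ge1$,*

$$\int_{\mathbb R}(1+|v|)^\alpha\Big|\int_{\mathbb R}e^{i(vt-N\tau(t))}q(t)dt\Big|^2dv\le CN^\alpha.$$

*The constant depends only on $\alpha,\kappa,B$ and on bounds for finitely many of the norms $\|q^{(j)}\|_{L^1}$.*

*Proof.* On the interval $\mathcal J:=[N/(2\kappa+2B),\,4N/\kappa]$ we have $1+|v|\asymp N$. By Plancherel's theorem and $\|q\|_{L^2}^2\le\|q\|_{L^1}\|q'\|_{L^1}$, this interval contributes $O(N^\alpha)$.

For $v\notin\mathcal J$, (3) gives $|v-N\tau'(t)|\gtrsim N+|v|$ for all $t$. Also, the $t$-derivatives of $v-N\tau'(t)$ are $O(N)$. So $1/(v-N\tau'(t))$ and each of its $t$-derivatives is $O(1/(N+|v|))$. Integrating by parts $j$ times shows that the inner integral is $O((N+|v|)^{-j})$. For $j\ge|\alpha|+1$, the complement of $\mathcal J$ thus contributes at most a multiple of

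$$\int_{\mathbb R}(N+|v|)^{|\alpha|-2j}dv\lesssim N^{|\alpha|-2j+1}\le N^\alpha.\qquad∎$$

## References

Belomestny D, Goldenshluger A (2020) Nonparametric density estimation from observations with multiplicative measurement errors. Ann Inst Henri Poincaré Probab Stat 56:36–67

Belomestny D, Schoenmakers J (2015) Statistical Skorohod embedding problem: optimality and asymptotic normality. Stat Probab Lett 104:169–180

Belomestny D, Schoenmakers J (2016) Statistical inference for time-changed Lévy processes via Mellin transform approach. Stoch Process Appl 126:2092–2122. Preprint version arXiv:1407.0873

Brenner Miguel S, Comte F, Johannes J (2023) Linear functional estimation under multiplicative measurement errors. Bernoulli 29. Cited after arXiv:2111.14920

Butucea C, Tsybakov AB (2008) Sharp optimality in density deconvolution with dominating bias. I. Theory Probab Appl 52:24–39

Carleman T (1926) Les fonctions quasi analytiques. Gauthier-Villars, Paris

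Goluzin GM, Krylov VI (1933) A generalized Carleman formula and its application to analytic continuation of functions. Mat Sb 40:144–149

Grabovsky Y, Hovsepyan N (2021) Optimal error estimates for analytic continuation in the upper half-plane. Commun Pure Appl Math 74. arXiv:1812.05715

Sato K (1999) Lévy processes and infinitely divisible distributions. Cambridge University Press, Cambridge

Schulmann V (2021) Estimation of stopping times for stopped self-similar random processes. Stat Inference Stoch Process 24:477–498. arXiv:1905.10165

Trefethen LN (2020) Quantifying the ill-conditioning of analytic continuation. BIT Numer Math 60:901–915

Tsybakov AB (2009) Introduction to nonparametric estimation. Springer, New York
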